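# Nonexistence and Universality for Nash Equilibria of Semilinear Elliptic Control Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games in which several players control a semilinear elliptic equation under box constraints. The first-order system of such a game is always solvable. We show that, for tracking-type costs, Nash equilibria exist for all desired states if and only if the nonlinearity is affine on the range of the admissible states. In every other case there is an open set of desired states without even a local Nash equilibrium. We then prove a universality theorem for the Laplacian in dimension two or three with any non-affine analytic nonlinearity: suitable desired states and arbitrarily small tilts make the control game reduce exactly, by elimination of strictly dominated strategies, to any prescribed finite game. Both results hold for arbitrary control regions, bounds and Tikhonov weights.

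## 1 Introduction

When several agents steer one distributed system towards different goals, the natural solution concept is the Nash equilibrium. For linear state equations and convex costs, existence follows from fixed point theorems, and there is an extensive theory; see, e.g., [2, 9, 10]. For a nonlinear state equation the players' problems are nonconvex, and these arguments give only solutions of the first-order system. Such solutions are called variational Nash equilibria or quasi-equilibria.

Qui and Wachsmuth [14] proved that variational Nash equilibria always exist for semilinear elliptic games with bounded convex control sets. For box constraints they characterized full stability and showed that a fully stable variational equilibrium is a local Nash equilibrium. This leaves the question of whether the nonconvex game has a Nash equilibrium, or at least a local one.

In this paper we answer that question for all data in the class described in Section 2. With convex state costs, equilibria exist for all desired states exactly when the equation is affine on the range of the admissible states. Otherwise even local equilibria are absent on an open set of desired states. We then show that every finite game is hidden in a single nonlinear equation. For example, take $-\Delta y+y^3=u_1+\dots+u_m$ in two or three dimensions, with any fixed control regions, bounds and Tikhonov weights. Given a finite $m$-player game, one can choose the desired states and small desired controls so that iterated elimination of dominated strategies leaves finitely many bang-bang controls, on which the game is strategically the given one.

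Existence results for bi-objective elliptic problems, including semilinear ones, can be found in [6]. The usual passage from stationary points to equilibria requires the control cost to be large relative to the nonlinearity and the data; see [1, 16]. Our first theorem shows that some restriction on the data is unavoidable. The closest negative results known to us concern one player. Pighin [13] constructed targets with two global minimizers. Christof and Hafemeyer [4] showed, for unconstrained problems, that nonuniqueness occurs for every non-affine weakly continuous control-to-state map if the desired state and the desired control are both free. These results do not decide the existence of equilibria, since nonconvex games may well have them.

We use three known ideas: the weak density of bang-bang controls, concave penalization of binary variables [15], and higher-order linearization of semilinear equations, as used in inverse problems [11].

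Section 2 fixes the setting and collects auxiliary facts. Section 3 shows how desired states confine the players to small faces of their control sets, and characterizes existence (Theorems 3.2 and 3.3). Section 4 proves universality (Theorem 4.4). Section 5 contains concluding remarks.

## 2 Preliminaries

### 2.1 The equilibrium problem

Let $\Omega\subset\mathbb R^N$, $N\in\{1,2,3\}$, and $m\ge2$. Player $k$ acts on a measurable set $\omega_k\subset\Omega$ of positive measure. These sets may overlap or be disjoint, and functions on them are extended by zero. Put
$$\mathcal U_k=\{v\in L^2(\omega_k)\mid \alpha_k\le v\le\beta_k\},\qquad \mathcal U=\mathcal U_1\times\dots\times\mathcal U_m .$$
For $u=(u_1,\dots,u_m)$ write $\Sigma u=\sum_ku_k$ and $\|u\|_1=\sum_k\|u_k\|_{L^1}$. The state $y_u$ solves
$$\mathcal Ay+f(x,y)=\Sigma u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{2.1}$$
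Let $(\cdot,\cdot)$ be the integral pairing and set
$$J_k(u)=\int_\Omega L_k(x,y_u)\,dx+\frac12\int_{\omega_k}\zeta_ku_k^2\,dx .$$
Given $e_k\in L^2(\Omega)$ and tilts $u_k^*\in L^2(\omega_k)$, we denote by $\mathcal P(e,u^*)$ the game in which player $k$ minimizes
$$\mathcal J_k(u)=J_k(u)+(e_k,y_u)-(u_k^*,u_k)\quad\text{over }u_k\in\mathcal U_k. \tag{2.2}$$
These are the cost perturbations of [14]. If $L_k=y^2/2$, then (2.2) is, up to a constant, the tracking functional with desired state $-e_k$ and desired control $u_k^*/\zeta_k$. Bounded weights in front of the $u_k$ in (2.1) can be absorbed into the controls if they are bounded away from zero on $\omega_k$.

**Definition 2.1.** A point $u\in\mathcal U$ is a *(local) Nash equilibrium* if each $u_k$ is an ($L^2$-local) minimizer of $\mathcal J_k(\cdot,u_{-k})$ on $\mathcal U_k$. It is a *variational Nash equilibrium* if $(\nabla_{u_k}\mathcal J_k(u),v-u_k)\ge0$ for all $v\in\mathcal U_k$ and all $k$.

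### 2.2 Assumptions and auxiliary results

The functions $f$ and $L_k$ are Carathéodory functions of class $C^2$ in $y$, and primes denote derivatives in $y$. The following assumptions hold throughout.

**(A1)** $f(\cdot,0)\in L^2(\Omega)$ and $f'\ge0$. On bounded $y$-intervals, $f'$ and $f''$ are bounded and $f''$ is Lipschitz, uniformly in $x$.

**(A2)** $L_k(\cdot,0)\in L^1(\Omega)$ and $L_k'(\cdot,0)\in L^2(\Omega)$. On bounded $y$-intervals, $L_k''$ is bounded and Lipschitz, uniformly in $x$.

**(A3)** $\Omega$ is a bounded Lipschitz domain, and $\mathcal A=-\sum\partial_j(a_{ij}\partial_i)$ is uniformly elliptic with $a_{ij}\in L^\infty(\Omega)$.

**(A4)** $\alpha_k,\beta_k,\zeta_k\in L^\infty(\omega_k)$, and $\zeta_k$ and $d_k:=\beta_k-\alpha_k$ are bounded below by a positive constant.

The solution of (2.1) is a $C^2$ function of the right-hand side, from $L^2(\Omega)$ to $H_0^1(\Omega)\cap C(\bar\Omega)$, and this map turns weak convergence into strong convergence; see [3] and [14, Section 2.2]. Hence the potentials $V_u=f'(\cdot,y_u)$, $u\in\mathcal U$, form a compact subset of $L^\infty(\Omega)$.

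For $0\le V\in L^\infty(\Omega)$, let $S_V$ and $S_V^*$ be the Dirichlet inverses of $\mathcal A+V$ and $\mathcal A^*+V$. They are compact from $L^2(\Omega)$ to $C(\bar\Omega)$, uniformly bounded, and norm continuous in $V$. They map nonzero nonnegative functions to functions that are positive in $\Omega$. These facts follow from the Hölder estimates and maximum principles in [7, Chapter 8] and the resolvent identity.

**Lemma 2.2.** *Define $\Gamma_\xi^V\in L^2(\Omega)$ by $(g,\Gamma^V_\xi)=(S_V^*g)(\xi)$ for $g\in L^2(\Omega)$. Then $(V,\xi)\mapsto\Gamma_\xi^V$ is continuous into $L^2(\Omega)$, $\Gamma_\xi^V>0$ a.e. for $\xi\in\Omega$, and $S_Vv=\int v(\xi)\Gamma_\xi^V\,d\xi$.*

*Proof.* The image of the unit ball under $S_V^*$ is equicontinuous, and $S_V^*$ is norm continuous in $V$. This gives continuity. Positivity follows by taking characteristic functions for $g$, and the formula follows by duality. ∎

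Subtracting two state equations gives
$$y_u-y_v=S_{V_{u,v}}\Sigma(u-v),\qquad V_{u,v}=\int_0^1f'\big(\cdot,y_v+t(y_u-y_v)\big)\,dt. \tag{2.3}$$
In particular $y_\alpha\le y_u\le y_\beta$ on $\mathcal U$. We have $\nabla_{u_k}J_k(u)=\zeta_ku_k+\varphi_k(u)$, where the adjoint state $\varphi_k(u)=S_{V_u}^*L_k'(\cdot,y_u)$ is bounded in $L^\infty$ on $\mathcal U$. Subtracting adjoint equations and using (2.3) and Lemma 2.2, we get
$$\|\varphi_k(u)-\varphi_k(v)\|_\infty\le C\|y_u-y_v\|_{L^2}\le C'\|u-v\|_1,\qquad u,v\in\mathcal U. \tag{2.4}$$

### 2.3 Material from game theory

In the weak topology, $\mathcal U_k$ is compact and metrizable. A *mixed strategy* is a Borel probability measure $\pi_k$ on $\mathcal U_k$, and we use the narrow topology for such measures. Costs are extended by integration against $\pi_1\otimes\dots\otimes\pi_m$. The Nash equilibria of the extended game are the *mixed equilibria*.

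**Lemma 2.3.** *Every game with costs $\frac12\int\zeta_ku_k^2+H_k(u)$, where the $H_k$ are weakly continuous on $\mathcal U$, has a mixed equilibrium. If the costs of a sequence of such games converge uniformly, then every accumulation point of their mixed equilibria is a mixed equilibrium of the limit game.*

*Proof.* The $k$-th cost is lower semicontinuous in $\pi$, affine in $\pi_k$, and continuous in $\pi_{-k}$ for fixed $\pi_k$. So the inequalities defining best responses pass to the limit, which proves the second assertion. It also shows that the best response map has a closed graph. Its values are nonempty and convex, so Glicksberg's fixed point theorem [8] applies. ∎

**Definition 2.4.** Let $g$ be a finite game with action sets $X_k$ and costs $g_k$. A game on $\mathcal U$ with costs $\mathcal J_k$ *reduces to $g$* via injective maps $X_k\ni\sigma_k\mapsto u_k^{\sigma_k}\in\mathcal U_k$ if there are weakly closed sets
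$$\mathcal U_k=\mathcal U_k^0\supset\mathcal U_k^1\supset\dots\supset\mathcal U_k^l=\{u_k^{\sigma_k}\mid\sigma_k\in X_k\}$$
with the following two properties.

1. For each $u_k\in\mathcal U_k^j\setminus\mathcal U_k^{j+1}$ there is a finitely supported probability measure $\pi_k$ on $\mathcal U_k^{j+1}$ with $\mathcal J_k(\pi_k,u_{-k})<\mathcal J_k(u_k,u_{-k})$ for all $u_{-k}\in\mathcal U_{-k}^j$.
2. The difference $\mathcal J_k(u^\sigma)-g_k(\sigma)$ does not depend on $\sigma_k$.

**Lemma 2.5.** *If a game reduces to $g$, then its mixed equilibria are exactly those of $g$, with $\sigma_k$ identified with $u_k^{\sigma_k}$.*

*Proof.* In a mixed equilibrium, $\pi_k$-almost every control is a best response. By property 1 and induction, $\pi_k$ is concentrated on every $\mathcal U_k^j$. By property 2, $\pi$ is an equilibrium of $g$. Conversely, against an equilibrium of $g$, property 1 replaces any pure deviation by a mixture on $\mathcal U_k^l$ that is at least as good. Such a mixture is not profitable, by property 2. ∎

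## 3 Existence and nonexistence of Nash equilibria

### 3.1 Confining the players to a face

By Lusin's theorem, we can fix compact sets $\omega_k^\circ\subset\omega_k$ of positive measure on which $\zeta_k$ and $d_k$ are continuous. We may assume that every neighborhood of every point of $\omega_k^\circ$ meets $\omega_k^\circ$ in a set of positive measure. Call $\bar u$ *interior* if $\alpha_k+\delta\le\bar u_k\le\beta_k-\delta$ for some $\delta>0$ and all $k$.

The construction below depends on an interior control $\bar u$, pairwise disjoint finite sets $P^k\subset\omega_k^\circ$ (possibly empty), and a number $\vartheta\in\{0,\frac12\}$. Write $\bar y=y_{\bar u}$ and $\Gamma_p=\Gamma_p^{V_{\bar u}}$.

For each large integer $r$, choose $\mu=\mu_r>0$ and pairwise disjoint measurable sets
$$E_p\subset\omega_k^\circ\cap B_{1/r}(p),\qquad\int_{E_p}d_k\,dx=\mu\qquad(p\in P^k).$$
Put $E^k=\bigcup_{p\in P^k}E_p$. Since bang-bang controls are weak\* dense in $\mathcal U$, there are controls $u^r\overset{*}{\rightharpoonup}\bar u$ with
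$$u_k^r\in\{\alpha_k,\beta_k\}\ \text{ on }\omega_k\setminus E^k,\qquad u_k^r=\alpha_k+\vartheta d_k\ \text{ on }E^k .$$
Define the faces $\mathcal F_k=\{v\in\mathcal U_k\mid v=u_k^r\text{ off }E^k\}$, their product $\mathcal F$, and the normalized masses
$$\tau_p(u)=\mu^{-1}\int_{E_p}(u_k-u_k^r)\,dx\qquad(p\in P^k).$$
The symbols $o(1)$ and $O(1)$ refer to $r\to\infty$ and are uniform in the controls and in the space variable. Any sequence of controls taken from the successive faces converges weakly to $\bar u$. Hence
$$\sup_{u\in\mathcal F}\|y_u-\bar y\|_\infty=o(1). \tag{3.1}$$

Put $V^r=V_{u^r}$ and $\mathcal N(u)=f(\cdot,y_u)-V^ry_u$. For $\psi\in L^2(\Omega)$ define
$$\ell_\psi(u)=(\psi,\Sigma u-\mathcal N(u)).$$
Let $\mathcal Q(\Psi,u^*)$ be the game with costs $J_k+\ell_{\Psi_k}-(u_k^*,u_k)$. Since $y_u=S_{V^r}(\Sigma u-\mathcal N(u))$, we have
$$\mathcal P(e,u^*)=\mathcal Q(S_{V^r}^*e,u^*). \tag{3.2}$$
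The subspace $S_{V^r}^*C_c^\infty(\Omega)$ is dense in $L^2(\Omega)$, because $S_{V^r}$ is injective. We may therefore work with discontinuous $\Psi$ first and approximate at the end.

By the chain rule, $\nabla_{u_k}\ell_\psi(u)$ is the restriction to $\omega_k$ of
$$D_\psi(u)=\psi-S_{V_u}^*[(V_u-V^r)\psi].$$
By (2.4),
$$\|D_\psi(u)-\psi\|_\infty\le C\min\{\|\psi\|_{L^2},\ \|\psi\|_\infty\|u-u^r\|_1\}. \tag{3.3}$$
The second derivative of $J_k+\ell_\psi$ with respect to $u_k$ in the direction $h$ is
$$\int\zeta_kh^2+\int\big[L_k''(\cdot,y_u)-(\varphi_k(u)+D_\psi(u))f''(\cdot,y_u)\big](S_{V_u}h)^2. \tag{3.4}$$

In the next lemma, the oscillations of $\psi$ push a player onto the face, while the weak limit of $\psi$ prescribes the cost on the face.

**Lemma 3.1.** *Fix $k$ and $b\in L^\infty(\Omega)$. There are functions $\hat\psi^r\overset{*}{\rightharpoonup}b$ in $L^\infty(\Omega)$, vanishing on $E^k$, such that the following holds whenever $\|\psi^r-\hat\psi^r\|_\infty\to0$.*

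*(i) For large $r$ and all $u\in\mathcal U$, we have $D_{\psi^r}(u)\ge1$ on $\{u_k^r=\alpha_k\}\setminus E^k$ and $D_{\psi^r}(u)\le-1$ on $\{u_k^r=\beta_k\}\setminus E^k$, both sets being taken in $\omega_k$.*

*(ii) For $u\in\mathcal F$ and $p\in P^k$, we have on $E_p$*
$$D_{\psi^r}(u)=\psi^r-\mu\sum_{q}\big(b,f''(\cdot,\bar y)\Gamma_p\Gamma_q\big)\tau_q(u)+o(1)\|u-u^r\|_1,$$
*where $q$ runs through $P^1\cup\dots\cup P^m$.*

*Proof.* The operators $T\colon\psi\mapsto S_{V_u}^*[(V_u-V_v)\psi]$, with $u,v\in\mathcal U$, form a norm compact set of compact operators from $L^2(\Omega)$ to $C(\bar\Omega)$. Set $C_b=\sup_T\|Tb\|_\infty$ and $M=(\|b\|_\infty+C_b+2)/\delta$, and define
$$\hat\psi^r=\chi_{\Omega\setminus E^k}\big(b-M(u_k^r-\bar u_k)\big).$$
Then $\psi^r\overset{*}{\rightharpoonup}b$, so $\sup_T\|T\psi^r\|_\infty\le C_b+o(1)$. On the two sets in (i) we have $\hat\psi^r\ge C_b+2$ and $\hat\psi^r\le-C_b-2$, respectively. This proves (i).

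For (ii), note that
$$(\psi^r-D_{\psi^r}(u))(\xi)=\big(\psi^r,(V_u-V^r)\Gamma_\xi^{V_u}\big).$$
By (3.1), $V_u-V^r=(f''(\cdot,\bar y)+o(1))(y_u-y_{u^r})$. By (2.3), (3.1) and Lemma 2.2, we have in $L^2(\Omega)$
$$y_u-y_{u^r}=\mu\sum_q\tau_q(u)\Gamma_q+o(1)\|u-u^r\|_1,\qquad\Gamma_\xi^{V_u}=\Gamma_p+o(1)\quad(\xi\in E_p).$$
Since $\mu|\tau_q(u)|\le\|u-u^r\|_1$ and $\psi^r\overset{*}{\rightharpoonup}b$, assertion (ii) follows. ∎

### 3.2 Characterization of existence

Consider the condition
$$f(x,\cdot)\text{ is affine on }[y_\alpha(x),y_\beta(x)]\text{ for a.a. }x\in\Omega. \tag{3.5}$$

**Theorem 3.2.** *Assume (A1)–(A4), and suppose that (3.5) fails. Then there is $\bar e\in C_c^\infty(\Omega)^m$ such that $\mathcal P(e,u^*)$ has no local Nash equilibrium for any $(e,u^*)$ in an $L^2$-neighborhood of $(\bar e,0)$.*

*Proof.* We build a pursuit game between players 1 and 2 whose only stationary point violates the second-order necessary condition of player 2.

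*Step 1: a planar model.* There is $t\in(0,1)$ such that $f''(\cdot,\bar y)$ is not a.e. zero for $\bar u=\alpha+td$. Otherwise, using rational $t$ and continuity in $t$, we would obtain (3.5). Fix this $\bar u$. Take $\vartheta=\frac12$, $P^1=\{p_1\}$, $P^2=\{p_2\}$, and $P^k=\emptyset$ for $k\ge3$. By Lemma 2.2,
$$K_{ij}=\int f''(\cdot,\bar y)^2\,\Gamma_{p_i}\Gamma_{p_j}>0\qquad(i,j=1,2).$$
Put $\gamma_k=1/(\zeta_kd_k)(p_k)$, $c_0=\gamma_1K_{12}/(1+\gamma_1K_{11})$ and $c_1=\min\{1,c_0\}$. Let $\lambda_1=-1$, and choose $\lambda_2>0$ with
$$\lambda_2\gamma_2(K_{22}-c_1K_{12})<1<\lambda_2\gamma_2K_{22}. \tag{3.6}$$
Let $\operatorname{pr}$ be the projection onto $[-\frac12,\frac12]$, and define $\Phi_k(\tau)=\operatorname{pr}(\lambda_k\gamma_k(K\tau)_k)$ for $\tau\in[-\frac12,\frac12]^2$.

The only fixed point of $\Phi$ is $0$. Indeed, $\tau_1=\Phi_1(\tau)$ is equivalent to $\tau_1=\operatorname{pr}(-c_0\tau_2)$. If $\tau_2>0$, this gives $\tau_1\le-c_1\tau_2$, and then $\Phi_2(\tau)<\tau_2$ by (3.6). The case $\tau_2<0$ is symmetric. As $\Phi$ is continuous and is linear near $0$, there is $c>0$ with
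$$|\tau-\Phi(\tau)|\ge c|\tau|\quad\text{on }[-\tfrac12,\tfrac12]^2. \tag{3.7}$$

*Step 2: a game with one variational equilibrium.* Apply Lemma 3.1 with $b=\lambda_kf''(\cdot,\bar y)$ for $k=1,2$, and with $b=0$ for $k\ge3$. Set
$$\psi_k^r=\hat\psi_k^r-\mu\chi_{E^k}\big(\zeta_ku_k^r+\varphi_k(u^r)\big),\qquad\Psi_k=\mu^{-1}\psi_k^r.$$
Let $u$ be a variational equilibrium of $\mathcal Q(\Psi,0)$. The gradients of the $J_k$ are bounded in $L^\infty$, so Lemma 3.1(i) forces $u\in\mathcal F$ when $r$ is large.

Put $\theta_k=(u_k-u_k^r)/d_k$, $\tau_k=\tau_{p_k}(u)$ and $\rho=\mu^{-1}\|u-u^r\|_1$. By Lemma 3.1(ii) and (2.4), the gradient of the $k$-th cost on $E^k$, $k=1,2$, is
$$\zeta_kd_k\theta_k-\lambda_k(K\tau)_k+o(1)\rho .$$
Since $|\tau|\le\rho$ and $\zeta_kd_k=\gamma_k^{-1}+o(1)$ on $E^k$, the variational inequality gives
$$\theta_k=\Phi_k(\tau)+o(1)\rho\quad\text{on }E^k.$$
Average $|\theta_k|$ and $\theta_k$ with respect to the probability measure $\mu^{-1}d_k\,dx$ on $E^k$. This gives $\rho\le C|\tau|$ and then $|\tau-\Phi(\tau)|\le o(1)|\tau|$. By (3.7), $u=u^r$ for large $r$.

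*Step 3: negative curvature.* For $h=d_2\chi_{E^2}$ we have $S_{V^r}h=\mu(\Gamma_{p_2}+o(1))$ in $L^2(\Omega)$. By (3.4), the second derivative of player 2's cost at $u^r$ in the direction $h$ equals
$$\mu\big(\gamma_2^{-1}-\lambda_2K_{22}+o(1)\big).$$
By (3.6) this is negative for large $r$. Fix $r$ so that the conclusions of Steps 2 and 3 hold.

*Step 4: perturbation.* Suppose that $(\Psi^\nu,u^{*\nu})\to(\Psi,0)$ in $L^2$ and that $v^\nu$ is a local Nash equilibrium of $\mathcal Q(\Psi^\nu,u^{*\nu})$. Then
$$v_k^\nu=\operatorname{pr}_{[\alpha_k,\beta_k]}\Big(\zeta_k^{-1}\big(u_k^{*\nu}-\varphi_k(v^\nu)-D_{\Psi_k^\nu}(v^\nu)\big)\Big).$$
Along a weakly convergent subsequence of $v^\nu$, the right-hand side converges strongly in $L^2$. The limit is a variational equilibrium of $\mathcal Q(\Psi,0)$, so $v^\nu\to u^r$ strongly by Step 2.

Let $h^\nu$ be $h$ multiplied by the characteristic function of $\{|v_2^\nu-u_2^r|<d_2/4\}$. Then $h^\nu\to h$ in $L^2$, and $v_2^\nu+th^\nu\in\mathcal U_2$ for $|t|\le\frac14$. So the second derivative of player 2's cost at $v^\nu$ in the direction $h^\nu$ is nonnegative. Passing to the limit in (3.4) contradicts Step 3.

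Thus no game $\mathcal Q$ with parameters near $(\Psi,0)$ has a local Nash equilibrium. The theorem follows from (3.2) and the density of $S^*_{V^r}C_c^\infty(\Omega)$. ∎

For convex state costs, this gives a complete characterization.

**Theorem 3.3.** *Assume (A1)–(A4), and let each $L_k(x,\cdot)$ be convex. The following statements are equivalent.*

*(i) Condition (3.5) holds.*

*(ii) $\mathcal P(e,u^*)$ has a Nash equilibrium for all $(e,u^*)$.*

*(iii) $\mathcal P(e,0)$ has a local Nash equilibrium for a dense set of $e\in L^2(\Omega)^m$.*

*Proof.* Under (i), convex combinations of admissible states solve (2.1) for the corresponding combinations of controls. So $u\mapsto y_u$ is affine on $\mathcal U$, and every player's problem is convex. The map with components
$$u\mapsto\operatorname{pr}_{[\alpha_k,\beta_k]}\big(\zeta_k^{-1}(u_k^*-\varphi_k(u)-S^*_{V_u}e_k)\big)$$
is continuous on $\mathcal U$ with compact range. Schauder's theorem gives a fixed point, that is, a variational equilibrium; cf. [14, Theorem 3.3]. By convexity it is a Nash equilibrium. Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 3.2. ∎

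**Remark 3.4.** By [14, Theorem 4.13], fully stable variational equilibria are local Nash equilibria. So on the open set of Theorem 3.2, none of the variational equilibria is fully stable. In particular, full stability cannot be achieved by a generic perturbation of the costs.

## 4 Universality of semilinear control games

In this section we also assume the following.

**(A5)** $N\in\{2,3\}$, $\mathcal A=-\Delta$, and $f=f(y)$ is real analytic on $\mathbb R$ and not affine.

Since $f'\ge0$, neither $f'$ nor $f''$ is constant.

We will encode actions by bits. Let $\{1,\dots,n\}=\mathcal B_1\cup\dots\cup\mathcal B_m$ be a partition into nonempty sets. Player $k$ sets the bit $i\in\mathcal B_k$ by switching the control from $\alpha_k$ to $\beta_k$ near a finite set $P_i\subset\omega_k^\circ$.

### 4.1 Independence of the interaction terms

Given a state $\bar y$ and pairwise disjoint nonempty finite sets $P_1,\dots,P_n\subset\Omega$, put $\Gamma_p=\Gamma_p^{f'(\bar y)}$. For nonempty $I\subset\{1,\dots,n\}$, define recursively $z_{\{i\}}=\sum_{p\in P_i}\Gamma_p$ and, for $|I|\ge2$,
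$$w_I=\sum_{\{I_1,\dots,I_l\}}f^{(l)}(\bar y)\,z_{I_1}\cdots z_{I_l},\qquad z_I=-S_{f'(\bar y)}w_I. \tag{4.1}$$
The sum runs over the partitions of $I$ into $l\ge2$ nonempty sets. The $z_I$ are the mixed derivatives of the state with respect to point sources. The maximum principle gives
$$0\le\Gamma_\xi^V(x)\le\Gamma_\xi^0(x)\le C|x-\xi|^{-1}. \tag{4.2}$$
By induction, near any point each product in (4.1) has at most one unbounded factor, so $w_I\in L^2(\Omega)$ and $z_I\in C(\bar\Omega)$ for $|I|\ge2$.

We will distinguish these functions by their singularities. Let $G_p$ be the fundamental solution of $-\Delta$ with pole $p$. Put $\varrho=|x-p|$ and $\kappa=1/(8-2N)$.

**Lemma 4.1.** *(i) Let $Q\ne0$ be a homogeneous polynomial of degree $l$ in $x-p$. A function of the form $QG_p+O(\varrho^l)$ has no extension to $p$ of class $C^{\max\{0,l+2-N\}}$. In particular, if $H$ is smooth and $HG_p$ is of class $C^{4-N}$, then $H=O(\varrho^3)$.*

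*(ii) Let $R$ be a finite-dimensional commutative real algebra with unit. Let $V$ be smooth and $Z$ be square integrable near $p$, both with values in $R$. If $(-\Delta+V)Z=\delta_p$, then $Z-(1+\kappa V(p)\varrho^2)G_p$ is of class $C^{4-N}$ near $p$.*

*Proof.* (i) Restrict the function to a line through $p$ on which $Q\not\equiv0$. We obtain $ct^l/|t|+O(|t|^l)$ if $N=3$, and $ct^l\log|t|+O(|t|^l)$ if $N=2$, with $c\ne0$. For $l=0$ both are unbounded. For $l\ge1$, the stated regularity and Taylor's theorem would make the quotient by $t^{l+2-N}$ converge as $t\to0$, which it does not. For the last assertion, take for $Q$ the leading Taylor term of $H$.

(ii) We have $\kappa\Delta(\varrho^2G_p)=G_p+\text{const}$. Applying $-\Delta+V$ to the difference in (ii) therefore gives
$$-(V-V(p))G_p-\kappa VV(p)\varrho^2G_p+\text{const}.$$
This is bounded if $N=3$ and Hölder continuous if $N=2$. Interior elliptic regularity gives the claim. ∎

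**Theorem 4.2.** *Assume (A1)–(A5). There are an interior control $\bar u$ and pairwise disjoint nonempty finite sets $P_i\subset\omega_k^\circ$ $(i\in\mathcal B_k)$ such that, for $\bar y=y_{\bar u}$, the functions*
$$f''(\bar y)\Gamma_p\Gamma_q,\qquad w_I\quad(|I|\ge3) \tag{4.3}$$
*are linearly independent in $L^1(\Omega)$. Here $\{p,q\}$ runs through the unordered pairs in $\bigcup_iP_i$, with $p=q$ allowed.*

*Proof.* We first prove independence at an auxiliary control that need not be admissible.

*Step 1: the auxiliary state and the points.* Let $D\subset\Omega$ be a closed ball centered in $\omega_1^\circ$ with $|D|<\min_k|\omega_k^\circ|$, and put $\Omega_0=\Omega\setminus D$. By (2.3), the states of the controls $0$ and $(\chi_{D\cap\omega_1},0,\dots,0)$ differ everywhere in $\Omega$. So one of these controls, called $\hat u$, has a state $\hat y\not\equiv0$ on $\Omega_0$. By the boundary condition, $\hat y$ is not constant on the connected set $\Omega_0$. It is analytic there, because solutions of analytic elliptic equations are analytic [12]. Hence $F(\hat y)\not\equiv0$ on $\Omega_0$ for every analytic $F\not\equiv0$.

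In Steps 1–4 we use (4.1) with $\hat y$ in place of $\bar y$, and write $V_0=f'(\hat y)$ and $W=f''(\hat y)$.

Let $R_j=\mathbb R[s_1,\dots,s_j]/(s_1^2,\dots,s_j^2)$, with basis $s^I=\prod_{i\in I}s_i$. Suppose that $P_1,\dots,P_j\subset\Omega_0$ have been chosen. Put
$$Y_j=\hat y+\sum_{\emptyset\ne I\subset\{1,\dots,j\}}z_Is^I,\qquad\Omega_j=\Omega_0\setminus(P_1\cup\dots\cup P_j).$$
The set $\Omega_j$ is connected, and $Y_j$ is analytic on it. For analytic $F$, define $F(Y_j)$ by its terminating Taylor series about $\hat y$. Write $Y_j=Y_{j-1}+s_jZ_j$, where $Z_j$ has values in $R_{j-1}$. Then
$$F(Y_j)=F(Y_{j-1})+s_jF'(Y_{j-1})Z_j,$$
and (4.1) says that
$$(-\Delta+f'(Y_{j-1}))Z_j=\delta_p\quad\text{near each }p\in P_j.$$
Thus Lemma 4.1(ii) applies to $Z_j$. On $\Omega_j\cap\{W\ne0\}$ define
$$\phi_j=\frac{f'(Y_j)-V_0}{W},\qquad\eta_j=\frac{f''(Y_j)}{W},\qquad\Theta_j=(-\Delta+V_0)\phi_j-2N\kappa W\phi_j^2 .$$
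Let $\mathcal H_j$ be the span of all scalar components of $\Theta_j$, $\nabla\eta_j$ and $f^{(l)}(Y_j)$, $1\le l\le n+2$. This space is finite-dimensional, and $W^3H$ is analytic on $\Omega_j$ for each $H\in\mathcal H_j$. So an element that vanishes on a set of positive measure is zero. Consequently, if $j+1\in\mathcal B_k$, we can choose a nonempty finite set $P_{j+1}\subset\omega_k^\circ\cap\Omega_j\cap\{W\ne0\}$ such that
$$H\in\mathcal H_j,\quad H=0\text{ on }P_{j+1}\quad\Longrightarrow\quad H\equiv0. \tag{4.4}$$
Starting from $j=0$, this defines all the sets $P_j$.

For a linear form $\Lambda$ on $R_j$, define forms $\Lambda^0,\Lambda^1$ on $R_{j-1}$ by $\Lambda(a+s_jb)=\Lambda^0a+\Lambda^1b$.

*Step 2: if $1\le l\le n+2-j$, $F=f^{(l)}$ is not constant, and $\Lambda F(Y_j)\equiv0$ on $\Omega_j$, then $\Lambda=0$.*

We use induction on $j$. The case $j=0$ was noted in Step 1. For $j\ge1$ we have
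$$\Lambda^0F(Y_{j-1})+\Lambda^1[F'(Y_{j-1})Z_j]=0.$$
The first term is analytic near $p\in P_j$. So Lemma 4.1 gives
$$\Lambda^1\big[F'(Y_{j-1})\big(1+\kappa f'(Y_{j-1})(p)\varrho^2\big)\big]=O(\varrho^3).$$
If $F'$ is not constant, we read off $\Lambda^1F'(Y_{j-1})(p)=0$. If $F'$ is a nonzero constant, the quadratic term gives $\Lambda^1f'(Y_{j-1})(p)=0$. In both cases (4.4) and the induction hypothesis yield $\Lambda^1=0$. The induction hypothesis then yields $\Lambda^0=0$.

*Step 3: the terms of order at least three.* Suppose that
$$\sum_{|I|\ge3}c_Iw_I=W\sum_{p,q}c_{pq}\Gamma_p\Gamma_q,\qquad c_{pq}=c_{qp}. \tag{4.5}$$
Near $p$, every term except $Wc_{pp}\Gamma_p^2$ is $O(|G_p|)$. Hence $c_{pp}=0$. Put $h_p=2\sum_{q\ne p}c_{pq}\Gamma_q$. This function is analytic near $p$ and satisfies $(-\Delta+V_0)h_p=0$ there.

Assume that some $c_I\ne0$, and let $j$ be the largest index occurring in such an $I$. Define $\Lambda$ on $R_j$ by $\Lambda s^I=c_I$ for $|I|\ge3$, and $\Lambda s^I=0$ otherwise. The left-hand side of (4.5) is $\Lambda[f(Y_j)-V_0Y_j]$. Dividing by $W$, we see that
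$$\Lambda^1[\phi_{j-1}Z_j]-\Gamma_ph_p$$
extends analytically to each $p\in P_j$. Expand $Z_j$ and $\Gamma_p$ by Lemma 4.1(ii), and apply Lemma 4.1(i). Since $f'(Y_{j-1})-V_0=W\phi_{j-1}$, the result is
$$h_p=\Lambda^1\phi_{j-1}+\kappa W(p)\,\Lambda^1[\phi_{j-1}^2](p)\,\varrho^2+O(\varrho^3).$$
Applying $-\Delta+V_0$ at $p$ gives $\Lambda^1\Theta_{j-1}(p)=0$. By (4.4), $\Lambda^1\Theta_{j-1}\equiv0$.

The form $\Lambda^1$ is nonzero and annihilates all monomials of degree at most one. Let $i$ be the largest index occurring in a monomial that it does not annihilate, and let $\Xi$ be its restriction to $R_i$. Then
$$\Xi\Theta_i\equiv0,\qquad\Xi^1\ne0,\qquad\Xi^1(1)=0.$$
We have $\phi_i=\phi_{i-1}+s_i\eta_{i-1}Z_i$. In a punctured neighborhood of $q\in P_i$, both $Z_i$ and $\Delta Z_i$ are $O(|G_q|)$, while $\nabla Z_i=\nabla G_q+O(1)$. Therefore
$$0=\Xi\Theta_i=-2\,\Xi^1[\nabla\eta_{i-1}](q)\cdot\nabla G_q+o(|x-q|^{1-N}).$$
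It follows that $\Xi^1\nabla\eta_{i-1}$ vanishes on $P_i$, and hence identically by (4.4). So for some constant $c$ we have $\Xi^1f''(Y_{i-1})=cW$ on a ball, and by analyticity on all of $\Omega_{i-1}$. By Step 2, $\Xi^1$ is $c$ times the form that takes the constant coefficient. Since $\Xi^1(1)=0$, we get $\Xi^1=0$, a contradiction. Thus all $c_I$ vanish.

*Step 4: the quadratic terms.* Now (4.5) shows that $\Gamma_ph_p$ extends analytically to $p$. If $h_p$ had a nonzero leading Taylor term $Q$ of degree $l$, then $\Gamma_ph_p=QG_p+O(\varrho^l)$, contrary to Lemma 4.1(i). So $h_p$ vanishes near $p$, and hence on $\Omega_n$. As $\Gamma_q$ is unbounded exactly at $q$, all $c_{pq}$ vanish.

*Step 5: passage to an interior control.* Keep the sets $P_i$ fixed and let $\bar u_t=(1-t)\hat u+t(\alpha+\beta)/2$. The analytic implicit function theorem, applied to $y+S_0f(y)=S_0\Sigma\bar u_t$, shows that the state $\bar y_t\in C(\bar\Omega)$ is analytic in $t\in\mathbb R$. Put $V_t=f'(\bar y_t)$. Then $S_{V_t}$ is analytic in $t$, and so is
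$$\Gamma_p^{V_t}-\Gamma_p^0=-S_{V_t}(V_t\Gamma_p^0)\in C(\bar\Omega).$$
By (4.1), the functions (4.3) are therefore analytic in $t$ with values in $L^1(\Omega)$. Pair them with a fixed system in $L^\infty(\Omega)$ that is dual to them at $t=0$. The resulting determinant is analytic and equals one at $t=0$. So it is nonzero for some $t$ arbitrarily close to $1$, and for such $t$ the control $\bar u_t$ is interior. ∎

### 4.2 Realization of finite games

Take $\bar u$ and $P_i$ from Theorem 4.2. We use the construction of Section 3.1 with $\vartheta=0$ and $P^k=\bigcup_{i\in\mathcal B_k}P_i$. Put $O_i=\bigcup_{p\in P_i}E_p$. For $\sigma\in[0,1]^n$ define $u^\sigma\in\mathcal F$ by
$$u_k^{\sigma}=u_k^r+\sum_{i\in\mathcal B_k}\sigma_id_k\chi_{O_i}.$$
The component $u_k^\sigma$ depends only on the bits of player $k$. For $\sigma\in\{0,1\}^n$ it is bang-bang, and we call it a *vertex*.

Every function $H$ on $\{0,1\}^n$ has a unique expansion $H(\sigma)=\sum_I(\Delta_IH)\prod_{i\in I}\sigma_i$. We use the same notation for functionals evaluated at $u^\sigma$. Let $\mathcal I_k$ consist of all $I$ with $|I|\ge2$ and all singletons in $\mathcal B_k$. If $\Delta_IH=0$ for all $I\in\mathcal I_k$, then $H$ does not depend on the bits of player $k$.

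We need two ways of modifying a control.

- For $u_k\in\mathcal U_k$, let $\check u_k\in\mathcal F_k$ be the control that agrees with $u_k$ on $E^k$.
- For $u_k\in\mathcal F_k$, put $t_i=|P_i|^{-1}\sum_{p\in P_i}\tau_p(u)\in[0,1]$ for $i\in\mathcal B_k$. Let $\tilde u_k$ be the random vertex whose bits are independent with means $t_i$.

Since $\alpha_k\le u_k\le\beta_k$, we have
$$\mathbb E\|u_k-\tilde u_k\|_{L^1}=2\mu\sum_{i\in\mathcal B_k}|P_i|\,t_i(1-t_i). \tag{4.6}$$

The next lemma provides an exact penalty that favors the vertices and is indifferent among them.

**Lemma 4.3.** *For large $r$ and each $k$, the following assertions hold.*

*(i) The linear map $L^\infty(\Omega)\ni\psi\mapsto(\Delta_I\ell_\psi)_{I\in\mathcal I_k}$ is onto.*

*(ii) There is $\psi_k\in L^\infty(\Omega)$ such that $\Pi_k=\ell_{\psi_k}$ satisfies $\Delta_I\Pi_k=0$ for all $I\in\mathcal I_k$, and*
$$\Pi_k(u)-\Pi_k(\check u_k,u_{-k})\ge\|u_k-\check u_k\|_{L^1}\qquad(u\in\mathcal U), \tag{4.7}$$
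$$\Pi_k(u)-\mathbb E\,\Pi_k(\tilde u_k,u_{-k})\ge\frac\mu8\,\mathbb E\|u_k-\tilde u_k\|_{L^1}\qquad(u\in\mathcal F). \tag{4.8}$$

*Proof. Step 1: asymptotics of the coefficients.* We claim that
$$\mu^{-|I|}\Delta_I\ell_{\psi^r}\to-(\psi,w_I)\quad\text{if }|I|\ge2\text{ and }\psi^r\overset{*}{\rightharpoonup}\psi\text{ in }L^\infty(\Omega). \tag{4.9}$$
Let $\partial_I=\prod_{i\in I}\partial/\partial\sigma_i$ and $z_I^r=\mu^{-|I|}\partial_Iy_{u^\sigma}$. By Lemma 2.2 and (3.1),
$$z_{\{i\}}^r=\mu^{-1}S_{V_{u^\sigma}}(d_j\chi_{O_i})\to z_{\{i\}}\quad\text{in }L^2(\Omega)\qquad(i\in\mathcal B_j).$$
By (4.2), these functions are eventually uniformly bounded outside any fixed neighborhood of $P_i$. Differentiating (2.1) shows that the $z_I^r$ obey (4.1) with $y_{u^\sigma}$ in place of $\bar y$. Call the corresponding sums $w_I^r$.

Locally, all factors but at most one in each product are uniformly bounded. Induction on $|I|\ge2$ therefore gives $w_I^r\to w_I$ in $L^2$ and $z_I^r\to z_I$ in $L^\infty$, uniformly in $\sigma\in[0,1]^n$. Finally,
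$$\mu^{-|I|}\partial_I\ell_{\psi^r}(u^\sigma)=-\big(\psi^r,w_I^r+(V_{u^\sigma}-V^r)z_I^r\big),$$
and $\Delta_I$ is the integral of $\partial_I$ over $[0,1]^I$ with the other variables set to zero. This proves (4.9).

For $i\in\mathcal B_k$, integrating the gradient and using (3.3) gives
$$\mu^{-2}\Delta_{\{i\}}\ell_\psi=\mu^{-2}\int_{O_i}d_k\psi\,dx+O(1)\|\psi\|_\infty. \tag{4.10}$$

*Step 2: interpolation.* Since $w_{\{i,j\}}=f''(\bar y)\sum_{p\in P_i,\,q\in P_j}\Gamma_p\Gamma_q$, Theorem 4.2 shows that the $w_I$ with $|I|\ge2$ are independent. Let $b_I\in L^\infty(\Omega)$ be a dual system. For $\lambda\in\mathbb R^{\mathcal I_k}$ put
$$\psi[\lambda]=\chi_{\Omega\setminus E^k}\sum_{|I|\ge2}\lambda_Ib_I+\mu\sum_{i\in\mathcal B_k}\lambda_{\{i\}}\chi_{O_i}.$$
Let $\mathcal M\psi=(\mu^{-\max\{|I|,2\}}\Delta_I\ell_\psi)_{I\in\mathcal I_k}$. List the sets with $|I|\ge2$ first. By (4.9) and (4.10), the matrix of $\lambda\mapsto\mathcal M\psi[\lambda]$ is
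$$\begin{pmatrix}-\mathrm{Id}+o(1)&o(1)\\O(1)&\operatorname{diag}(|P_i|)+o(1)\end{pmatrix}.$$
For large $r$ it has a uniformly bounded inverse. This proves (i).

*Step 3: the penalty.* By Theorem 4.2 there is $b\in L^\infty(\Omega)$ with $(b,w_I)=0$ for $|I|\ge3$ and
$$(b,f''(\bar y)\Gamma_p\Gamma_q)=\begin{cases}1&\text{if }p,q\text{ lie in the same }P_i,\\0&\text{otherwise.}\end{cases}$$
Then $(b,w_I)=0$ also for $|I|=2$. Take $\hat\psi^r$ from Lemma 3.1. By (4.9) and (4.10), $\mathcal M\hat\psi^r=(o(1),O(1))$.

Solve $\mathcal M\psi[\lambda]=-\mathcal M\hat\psi^r$. The solution is bounded, and the first block row then gives $\lambda_I=o(1)$ for $|I|\ge2$. Hence $\|\psi[\lambda]\|_\infty\to0$, so Lemma 3.1 applies to $\psi_k=\hat\psi^r+\psi[\lambda]$. The required coefficients of $\Pi_k$ vanish by construction. Integrating Lemma 3.1(i) along the segment from $\check u_k$ to $u_k$ gives (4.7).

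For $u\in\mathcal F$ and $i\in\mathcal B_k$, Lemma 3.1(ii) gives
$$D_{\psi_k}(u)=\mu\big(\lambda_{\{i\}}-|P_i|t_i+o(1)\big)\quad\text{on }O_i.$$
Therefore
$$\Pi_k(u)=\mu^2\sum_{i\in\mathcal B_k}\Big(\lambda_{\{i\}}|P_i|t_i-\tfrac12|P_i|^2t_i^2\Big)+\mathcal E(u),$$
where $\mathcal E(\cdot,u_{-k})$ is $L^1$-Lipschitz on $\mathcal F_k$ with constant $o(1)\mu$. Replacing $u_k$ by $\tilde u_k$ lowers the expectation of the first term by
$$\tfrac12\mu^2\sum_{i\in\mathcal B_k}|P_i|^2t_i(1-t_i)\ge\frac\mu4\,\mathbb E\|u_k-\tilde u_k\|_{L^1},$$
by (4.6). For large $r$, the term $\mathcal E$ takes away at most half of the right-hand side. This proves (4.8). ∎

We can now prove the universality theorem.

**Theorem 4.4.** *Assume (A1)–(A5), and let $g$ be any finite $m$-player game. One can assign a bang-bang control to each action of each player, and find $e^\nu\in C_c^\infty(\Omega)^m$ and tilts $u^{*\nu}\to0$ in $L^2$, such that the following assertions hold.*

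*(i) Every game $\mathcal P(e^\nu,u^{*\nu})$ reduces to $g$ via this assignment. In particular, its pure and mixed Nash equilibria are exactly those of $g$.*

*(ii) Let $\|\tilde e^\nu-e^\nu\|_{L^2}\to0$, and let $\pi^\nu$ be a mixed equilibrium of the untilted game $\mathcal P(\tilde e^\nu,0)$. Then every accumulation point of $(\pi^\nu)$ is a mixed equilibrium of $g$.*

*Proof.* Choose the sets $\mathcal B_k$ so large that $X_k$ can be identified with a subset of $\{0,1\}^{\mathcal B_k}$. Extend $g_k$ to $\{0,1\}^n$ by the value $1+\max|g_k|$ whenever player $k$ uses an action outside $X_k$, and by zero at the other new profiles. The added actions are then strictly dominated.

Fix $r$ as in Lemma 4.3. By part (i) of that lemma, there is $\tilde\psi_k\in L^\infty(\Omega)$ with
$$\Delta_I\ell_{\tilde\psi_k}=\Delta_Ig_k-\Delta_IJ_k\qquad(I\in\mathcal I_k).$$
The gradient of $J_k+\ell_{\tilde\psi_k}$ is bounded in $L^\infty$ on $\mathcal U$. So this functional is $L^1$-Lipschitz in $u_k$, with a constant $C$ independent of $u_{-k}$. Choose $T$ with $T\min\{1,\mu/8\}>C+1$, and put $\Psi_k=\tilde\psi_k+T\psi_k$.

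The costs of $\mathcal Q(\Psi,0)$ are $\mathcal J_k^\infty=J_k+\ell_{\tilde\psi_k}+T\Pi_k$. At the vertices, $\mathcal J_k^\infty-g_k$ does not depend on the bits of player $k$. The elimination has three rounds.

1. By (4.7), each $u_k\notin\mathcal F_k$ is strictly dominated by $\check u_k$ against $\mathcal U_{-k}$.
2. By (4.8), each $u_k\in\mathcal F_k$ that is not a vertex is strictly dominated by the law of $\tilde u_k$ against $\mathcal F_{-k}$.
3. Against vertices, each added action is strictly dominated by any action in $X_k$.

Thus $\mathcal Q(\Psi,0)$ reduces to $g$. By the choice of $T$, this remains true if we add to $\mathcal J_k^\infty$ a functional that vanishes at all vertex profiles and is $L^1$-Lipschitz in $u_k$ with constant at most one. We may also add any functional of $u_{-k}$ alone.

Let $\mathcal Z\subset L^2(\Omega)$ be the span of the functions $\mathcal N(u^\sigma)$, $\sigma\in\{0,1\}^n$. The orthogonal projection maps the dense subspace $S_{V^r}^*C_c^\infty(\Omega)$ onto the finite-dimensional space $\mathcal Z$. Correcting an approximating sequence by a linear right inverse of this projection, we find $e_k^\nu\in C_c^\infty(\Omega)$ with
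$$\varepsilon_k^\nu:=S_{V^r}^*e_k^\nu-\Psi_k\to0\ \text{ in }L^2(\Omega),\qquad\varepsilon_k^\nu\perp\mathcal Z .$$
Set $u_k^{*\nu}=\varepsilon_k^\nu|_{\omega_k}$. By (3.2), the $k$-th cost of $\mathcal P(e^\nu,u^{*\nu})$ is
$$\mathcal J_k^\infty(u)-(\varepsilon_k^\nu,\mathcal N(u))+\sum_{j\ne k}(\varepsilon_k^\nu,u_j).$$
The middle term vanishes at all vertex profiles, and by (3.3) its $L^1$-Lipschitz constant tends to zero. The last term does not depend on $u_k$. After discarding finitely many $\nu$, we obtain (i), using Lemma 2.5 for the equilibria.

Finally, the costs of $\mathcal P(\tilde e^\nu,0)$ converge to $\mathcal J_k^\infty$ uniformly on $\mathcal U$. So (ii) follows from Lemmas 2.3 and 2.5. ∎

Mixed equilibria always exist by Lemma 2.3. The next result shows that the amount of randomization they require is unbounded, even without tilts and even generically.

**Corollary 4.5.** *Assume (A1)–(A5). For each integer $l\ge2$ there is a nonempty open set of $e\in L^2(\Omega)^m$ such that, in every mixed equilibrium of $\mathcal P(e,0)$, the strategies of players 1 and 2 each have at least $l$ points in their support.*

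*Proof.* Give players 1 and 2 the actions $1,\dots,l$, and give every other player a single action. Let $g_1=-g_2$ be one if the first two actions agree, and zero otherwise. In the only equilibrium of this game, both players mix uniformly. Probability measures with fewer than $l$ support points form a narrowly closed set. By compactness and Theorem 4.4(ii), the ball of radius $1/\nu$ about $e^\nu$ has the required property for large $\nu$. ∎

**Remark 4.6.** Theorem 4.4 transfers examples from finite game theory to control games. For instance, Datta [5] showed that every real algebraic variety is isomorphic, in the sense specified there, to the set of totally mixed equilibria of a three-player game. All these sets therefore occur within the equilibrium sets of three-player tracking games for the single equation $-\Delta y+y^3=u_1+u_2+u_3$.

## 5 Concluding remarks

For box-constrained semilinear elliptic games with convex state costs, Nash equilibria exist for all desired states only in the affine case. The same is true of local Nash equilibria, and of generic existence. Variational and mixed equilibria always exist. Under (A5), however, the mixed equilibria can be those of an arbitrary finite game. Positive results on pure equilibria must therefore restrict the desired states or relate them to the Tikhonov weights.

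The desired states constructed here oscillate rapidly and may be supported anywhere in $\Omega$, and we have not estimated their size. Theorems 3.2 and 3.3 allow measurable coefficients and $N=1$, whereas the proof of Theorem 4.4 uses analyticity and the singularity of the Green function. We leave open universality for rough data, as well as the cases of partial observation and parabolic equations.

## References

[1] F. D. Araruna, E. Fernández-Cara, M. C. Santos, Stackelberg–Nash exact controllability for linear and semilinear parabolic equations, *ESAIM Control Optim. Calc. Var.* 21 (2015), 835–856.

[2] M. Bongarti, M. Hintermüller, State constrained convex Nash equilibrium problems coupled with linear hyperbolic PDEs, arXiv:2607.13299.

[3] E. Casas, J. C. de los Reyes, F. Tröltzsch, Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints, *SIAM J. Optim.* 19 (2008), 616–643.

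[4] C. Christof, D. Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, arXiv:2007.08250.

[5] R. S. Datta, Universality of Nash equilibria, *Math. Oper. Res.* 28 (2003), 424–432.

[6] E. Fernández-Cara, I. Marín-Gayte, Bi-objective optimal control of some PDEs: Nash equilibria and quasi-equilibria, *ESAIM Control Optim. Calc. Var.* 27 (2021), article 50.

[7] D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[8] I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, *Proc. Amer. Math. Soc.* 3 (1952), 170–174.

[9] M. Hintermüller, T. Surowiec, A. Kämmler, Generalized Nash equilibrium problems in Banach spaces: theory, Nikaido–Isoda-based path-following methods, and applications, *SIAM J. Optim.* 25 (2015), 1826–1856.

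[10] V. Karl, F. Pörner, On non-reducible multi-player control problems and their numerical computation, arXiv:1805.03009.

[11] M. Lassas, T. Liimatainen, Y.-H. Lin, M. Salo, Inverse problems for elliptic equations with power type nonlinearities, *J. Math. Pures Appl.* 145 (2021), 44–82.

[12] C. B. Morrey, On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations. I, *Amer. J. Math.* 80 (1958), 198–218.

[13] D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, arXiv:2002.04485.

[14] N. T. Qui, D. Wachsmuth, Full stability for variational Nash equilibriums of parametric optimal control problems of PDEs, arXiv:2002.08635.

[15] M. Raghavachari, On connections between zero-one integer programming and concave programming under linear constraints, *Oper. Res.* 17 (1969), 680–684.

[16] T. Roubíček, On noncooperative nonlinear differential games, *Kybernetika* 35 (1999), 487–498.
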